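\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}

\title{A Sharp Memory Threshold for the Limited Memory BFGS\\
Line Search Method on Pseudo-convex Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the limited memory BFGS method with memory $m$, the standard initial scaling, and a monotone or non-monotone strong Wolfe line search. The objective is pseudo-convex, with a compact initial level set on which its gradient is Lipschitz continuous. For $m=1$, we prove that the function values always converge to the minimum. For every $m\ge2$ and all Wolfe constants, we construct a $C^\infty$ fractional program in three variables, with a strictly convex numerator and an affine denominator, and a starting point from which the iterates converge to a non-stationary point. Every step of this run ends at the unique minimizer on the search line. Such false convergence is known to be impossible for the full BFGS method with exact line searches. For strongly quasiconvex objectives, we show that every memory gives R-linear convergence.
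\end{abstract}

\noindent\textbf{AMS classification:} 90C53; 90C26; 90C32; 90C06; 65K05

\section{Introduction}\label{S:1}

Scaled gradient methods, $x_{k+1}=x_k-\lambda_k\D_k\nabla f(x_k)$, with a positive definite scaling matrix $\D_k$ and a step size $\lambda_k>0$, are a basic tool for the problem
\begin{equation}\label{P}
\min_{x\in U}f(x),
\end{equation}
where $U\subseteq\R^n$ is open and convex and $f$ is continuously differentiable. Their projected versions were developed in \cite{BZZ09,BP15}, and they are often combined with non-monotone line searches \cite{GLL86,ZH04,GM08}.

Recently, Ansari et al.\ \cite{ABSY26} studied such a method for pseudo-convex and for strongly quasiconvex objectives, with large-scale fractional programming as an application. Their analysis assumes that the eigenvalues of all $\D_k$ lie in a fixed interval $[1/\mu,\mu]$, and that the directions satisfy a sufficient descent condition. For large problems, the usual source of scaling matrices is the limited memory BFGS (L-BFGS) update \cite{N80,LN89}, which uses the last $m$ steps and gradient differences. Liu and Nocedal \cite{LN89} established the eigenvalue bounds for uniformly convex functions, but the update does not enforce them in general. This raises the question of whether L-BFGS scaling still solves pseudo-convex problems. Their level sets are convex and their stationary points are global minimizers, so no spurious solution stands in the way.

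For the full BFGS method, Powell \cite{P76} proved convergence on convex functions. Counterexamples for general non-convex functions were given by Powell \cite{P84}, Dai \cite{D02,D13} and Mascarenhas \cite{M04,M14}; in these examples the iterates approach a cycle. More recently, Diao \cite{Diao26} gave counterexamples for BFGS-type methods under arbitrary strong Wolfe constants. To our knowledge, none of these works provides a pseudo-convex example.

Moreover, \emph{false convergence}, that is, convergence of the iterates to a non-stationary point, is excluded for smooth functions at both extremes of memory, even without convexity. Shanno \cite{S78} proved this for his memoryless BFGS method. Pu and Yu \cite{PY90} proved it for the DFP method with exact line searches, which has the same iterates as the full BFGS method \cite{Dix72}.

In this paper, we show that every finite memory $m\ge2$ behaves differently from both extremes. We use the standard initial scaling and a strong Wolfe line search, and assume a compact initial level set on which $\nabla f$ is Lipschitz continuous. Our results are as follows.
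\begin{itemize}
\item[(i)] If $m=1$ and $f$ is pseudo-convex, then $f(x_k)\to\min f$ (Theorem~\ref{th:one}).
\item[(ii)] If $f$ is strongly quasiconvex, then for every $m$ the eigenvalue bounds hold automatically and the convergence is R-linear (Theorem~\ref{th:lin}).
\item[(iii)] For every $m\ge2$ and all Wolfe constants, false convergence occurs, with exact line searches, for some $C^\infty$ strictly pseudo-convex ratio of three variables (Theorem~\ref{th:main}).
\end{itemize}
The main result is (iii). Together with (i), it shows that in dimension $n\ge3$ the method is globally convergent on this class of pseudo-convex problems if and only if $m=1$. The example is constructed for one starting point, and we do not claim that the failure persists under perturbations.

Section~\ref{S:2} collects definitions and two elementary facts. Section~\ref{S:3} states the algorithm and proves (i). Section~\ref{S:4} proves (ii), and Section~\ref{S:5} contains the construction for (iii).

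\section{Preliminaries}\label{S:2}

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. For $\mu\ge1$, let $\mathfrak D_\mu$ be the set of symmetric matrices with eigenvalues in $[1/\mu,\mu]$. If $y^\top s>0$, the BFGS update of a positive definite matrix $H$ by the pair $(s,y)$ is the positive definite matrix
\begin{equation}\label{bfgs}
H^+=\Big(I-\frac{sy^\top}{y^\top s}\Big)H\Big(I-\frac{ys^\top}{y^\top s}\Big)+\frac{ss^\top}{y^\top s}.
\end{equation}
It satisfies $H^+y=s$ and $(H^+)^{-1}\preceq H^{-1}+yy^\top/y^\top s$.

\begin{definition}
A differentiable function $f:U\to\R$ is called
\begin{itemize}
\item[(a)] \emph{quasiconvex} if $f(tx+(1-t)z)\le\max\{f(x),f(z)\}$ for all $x,z\in U$ and $t\in[0,1]$;
\item[(b)] \emph{strongly quasiconvex} with modulus $\gamma>0$ if this inequality holds with $\frac\gamma2t(1-t)\|x-z\|^2$ subtracted on the right;
\item[(c)] \emph{pseudo-convex} if $\nabla f(x)^\top(z-x)\ge0$ implies $f(z)\ge f(x)$, and \emph{strictly pseudo-convex} if it implies $f(z)>f(x)$ whenever $z\ne x$.
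\end{itemize}
\end{definition}

Pseudo-convex functions are quasiconvex. Letting $t\to1$ in (b) gives
\begin{equation}\label{sqc}
f(z)\le f(x)\quad\Longrightarrow\quad \nabla f(x)^\top(z-x)\le-\tfrac\gamma2\|z-x\|^2 .
\end{equation}
The first of the following two facts is classical.

\begin{proposition}\label{pr:ratio}
If $p$ is differentiable and strictly convex, and $\psi$ is affine and positive on $U$, then $f=p/\psi$ is strictly pseudo-convex.
\end{proposition}

\begin{proof}
The gradient inequality for $p-f(x)\psi$ at $x$ reads $\psi(z)(f(z)-f(x))>\psi(x)\nabla f(x)^\top(z-x)$ for $z\ne x$.
\end{proof}

\begin{proposition}\label{pr:flat}
Let $f$ be differentiable and quasiconvex. Suppose that $f$ is constant on a segment $S\subset U$ and that $\nabla f\ne0$ on $S$. Then $\nabla f/\|\nabla f\|$ is constant on $S$, and $1/\|\nabla f\|$ is affine on $S$.
\end{proposition}

\begin{proof}
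Let $z_0,z_1\in S$, $0<t<1$ and $z_t=(1-t)z_0+tz_1$. Apply quasiconvexity to $z_0+rv_0$ and $z_1+rv_1$, and let $r\downarrow0$. This gives
\[
\nabla f(z_t)^\top\big((1-t)v_0+tv_1\big)\le\max\{\nabla f(z_0)^\top v_0,\nabla f(z_1)^\top v_1\},\quad\forall v_0,v_1\in\R^n .
\]
By separation, a linear form dominated by the maximum of two linear forms is a convex combination of them. Hence $(1-t)\nabla f(z_t)=\theta\nabla f(z_0)$ and $t\nabla f(z_t)=(1-\theta)\nabla f(z_1)$ for some $\theta\in[0,1]$. The three gradients therefore have the same direction. Taking norms and eliminating $\theta$ proves the second assertion.
\end{proof}

\section{Limited Memory Line Search Method and Its Convergence Analysis}\label{S:3}

Throughout, we write
\begin{equation}\label{notation}
g_k=\nabla f(x_k),\quad s_k=x_{k+1}-x_k,\quad y_k=g_{k+1}-g_k,\quad
\delta_k=-g_k^\top s_k,\quad h_k=\frac{y_k^\top s_k}{\|y_k\|^2}.
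\end{equation}

\begin{algorithm}[L-BFGS with a non-monotone strong Wolfe line search]\label{A}
Choose $x_0\in U$, an integer $m\ge1$, constants $0<c_1<c_2<1$ and weights $0\le\eta_k\le\eta_{\max}<1$. Set $\D_0=I$, $\T_0=f(x_0)$ and $k=0$.

\smallskip\noindent\textsc{Step 1:} If $g_k=0$, stop. Otherwise, find $\lambda_k>0$ such that $x_{k+1}=x_k-\lambda_k\D_kg_k$ belongs to $U$ and
\begin{equation}\label{wolfe}
f(x_{k+1})\le\T_k-c_1\delta_k,\qquad |g_{k+1}^\top s_k|\le c_2\delta_k .
\end{equation}
\textsc{Step 2:} Obtain $\D_{k+1}$ from $h_kI$ by applying \eqref{bfgs} successively with the pairs $(s_i,y_i)$, $i=\max\{0,k-m+1\},\dots,k$.

\smallskip\noindent\textsc{Step 3:} Set $\T_{k+1}=\eta_{k+1}\T_k+(1-\eta_{k+1})f(x_{k+1})$, increase $k$ by one, and return to \textsc{Step 1}.
\end{algorithm}

\begin{remark}
For $\eta_k\equiv0$, this is the usual L-BFGS method of \cite{LN89}. The reference value $\T_k$ is the one used in \cite{GM08,ABSY26}. Unlike the line search of \cite{ABSY26}, \eqref{wolfe} has no quadratic term and includes a curvature condition, which makes the update well defined.
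\end{remark}

We use the following assumptions.
\begin{itemize}
\item[(A1)] The level set $\mathcal L=\{x\in U:f(x)\le f(x_0)\}$ is compact.
\item[(A2)] $\nabla f$ is $L$-Lipschitz continuous on $\mathcal L$.
\end{itemize}
By induction, $f(x_k)\le\T_k\le f(x_0)$. Thus $x_k\in\mathcal L$, and every monotone strong Wolfe step satisfies \eqref{wolfe}; such steps exist under (A1). We write $f^*=\min_Uf$ and consider runs that do not stop.

\begin{proposition}\label{pr:basic}
Under {\rm(A1)} and {\rm(A2)}, the sequences $\{\T_k\}$ and $\{f(x_k)\}$ have a common limit, $\delta_k\to0$, and
\begin{equation}\label{curv}
(1-c_2)\delta_k\le y_k^\top s_k\le L\|s_k\|^2 .
\end{equation}
\end{proposition}

\begin{proof}
The sequence $\{\T_k\}$ is bounded below by $f^*$, and
\begin{equation}\label{Tdec}
\T_k-\T_{k+1}\ge(1-\eta_{\max})\big(\T_k-f(x_{k+1})\big)\ge(1-\eta_{\max})c_1\delta_k>0.
\end{equation}
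This gives the limits. The inequalities \eqref{curv} follow from \eqref{wolfe} and (A2).
\end{proof}

\begin{theorem}\label{th:one}
Let $f$ be pseudo-convex and satisfy {\rm(A1)} and {\rm(A2)}. If $m=1$, then every sequence generated by Algorithm~\ref{A} satisfies $f(x_k)\to f^*$. In particular, all its accumulation points solve \eqref{P}.
\end{theorem}

\begin{proof}
Suppose that $f(x_k)\to T>f^*$. By pseudo-convexity, $\nabla f\neq0$ on $\{f=T\}$, so $\|g_k\|$ is bounded away from zero. Set $w_k=s_k/\delta_k$. By \eqref{curv}, $\|w_k\|^2\ge(1-c_2)/(L\delta_k)\to\infty$.

Put $\xi_k=g_{k+1}^\top s_k/y_k^\top s_k$, so that $1-\xi_k=\delta_k/y_k^\top s_k$. By \eqref{wolfe},
\[
-\frac{c_2}{1-c_2}\le\xi_k\le\frac{c_2}{1+c_2}<\frac12 .
\]
For $m=1$, formula \eqref{bfgs} gives
\begin{align*}
h_k^{-1}\D_{k+1}g_{k+1}&=g_{k+1}-\xi_ky_k-(1-\xi_k)\big[y_k^\top(g_{k+1}-2\xi_ky_k)\big]w_k,\\
h_k^{-1}g_{k+1}^\top\D_{k+1}g_{k+1}&=\|g_{k+1}-\xi_ky_k\|^2+\xi_k^2\|y_k\|^2=:E_k\ge\tfrac12\|g_{k+1}\|^2 .
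\end{align*}
Since $w_{k+1}=-\D_{k+1}g_{k+1}/(g_{k+1}^\top\D_{k+1}g_{k+1})$, there is a constant $C$ such that
\begin{equation}\label{wrec}
\|w_{k+1}-\beta_kw_k\|\le C,\quad |\beta_k|\le C\|y_k\|,\quad\text{where }
\beta_k=\frac{(1-\xi_k)\,y_k^\top(g_{k+1}-2\xi_ky_k)}{E_k}.
\end{equation}

Let $G=\max_{\mathcal L}\|\nabla f\|$ and fix an integer $N>2CG$. As $\|w_k\|\to\infty$, there are infinitely many $k$ with $\|w_{k+N}\|\ge\|w_k\|$. Along a subsequence of these, we have $w_k/\|w_k\|\to e$ and
\[
x_{k+i}\to z_i,\qquad\xi_{k+i}\to\bar\xi_i,\qquad\beta_{k+i}\to\bar\beta_i\qquad(0\le i\le N).
\]
By \eqref{wrec}, $w_{k+i}/\|w_k\|\to\bar\beta_0\cdots\bar\beta_{i-1}e$. Hence
\begin{equation}\label{prod}
|\bar\beta_0\cdots\bar\beta_{N-1}|\ge1 .
\end{equation}
For $i<N$ we therefore have $\bar\beta_i\ne0$, and so $\nabla f(z_{i+1})\ne\nabla f(z_i)$. It follows that $z_{i+1}-z_i$ is a positive multiple of $\bar\beta_0\cdots\bar\beta_{i-1}e$.

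The convex hull of the $z_i$ is thus a segment $S$ parallel to $e$. From $g_k^\top w_k=-1$ we get $\nabla f(z_0)^\top e=0$, so $f\ge T$ on $S$ by pseudo-convexity. Since $f(z_i)=T$, quasiconvexity gives $f=T$ on $S$. By Proposition~\ref{pr:flat}, $\nabla f(z_i)=r_i\nu$ with $r_i>0$ and a fixed unit vector $\nu$, and $\|\nabla f\|$ is strictly monotone along $S$.

The number $\bar\beta_i$ has the sign of $(r_{i+1}-r_i)\big(r_i+(1-2\bar\xi_i)(r_{i+1}-r_i)\big)$. If $r_{i+1}>r_i$, then $\bar\beta_i>0$, so the next step along $S$ has the same direction and increases $\|\nabla f\|$ again. Consequently, no increase of $r_i$ is followed by a decrease, and
\[
\sum_{i<N}|\bar\beta_i|\le C\sum_{i<N}|r_{i+1}-r_i|\le2CG<N .
\]
By the arithmetic--geometric mean inequality, this contradicts \eqref{prod}.
\end{proof}

\section{R-linear Convergence}\label{S:4}

Under strong quasiconvexity, the line search itself supplies uniformly positive curvature. After this observation, the argument follows the pattern of \cite{LN89,ZH04}.

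\begin{theorem}\label{th:lin}
Let $f$ be strongly quasiconvex and satisfy {\rm(A1)} and {\rm(A2)}. For every $m\ge1$, there exist $\mu\ge1$ and $\theta\in(0,1)$ such that Algorithm~\ref{A} satisfies
\[
\D_k\in\mathfrak D_\mu\quad\text{and}\quad f(x_k)-f^*\le\theta^k\big(f(x_0)-f^*\big),\qquad\forall k\ge0 .
\]
\end{theorem}

\begin{proof}
Apply \eqref{sqc} at whichever of $x_k,x_{k+1}$ has the larger function value. Together with \eqref{wolfe}, this gives
\[
\delta_k=\max\{\delta_k,\,g_{k+1}^\top s_k\}\ge\tfrac\gamma2\|s_k\|^2 .
\]
By \eqref{curv}, $y_k^\top s_k\ge c\|s_k\|^2$ with $c=(1-c_2)\gamma/2$. Hence $c/L^2\le h_k\le1/c$, and each update satisfies
\[
\|H^+\|\le(1+L/c)^2\|H\|+1/c,\qquad\|(H^+)^{-1}\|\le\|H^{-1}\|+L^2/c .
\]
At most $m$ updates are made, which proves the first assertion.

It follows that $\delta_k\ge\mu^{-2}\|g_k\|\|s_k\|$. By \eqref{curv} and (A2), $\|g_{k+1}\|\le C_1\|s_k\|$ for a constant $C_1$. If $x^*$ is the minimizer, then \eqref{sqc} gives $\|g_{k+1}\|\ge\frac\gamma2\|x_{k+1}-x^*\|$. Therefore, for a constant $C_2$,
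\[
f(x_{k+1})-f^*\le\frac L2\|x_{k+1}-x^*\|^2\le\frac{2LC_1^2}{\gamma^2}\|s_k\|^2\le C_2\big(\T_k-f(x_{k+1})\big).
\]
With \eqref{Tdec}, we obtain $\T_{k+1}-f^*\le\theta(\T_k-f^*)$ for $\theta=1-(1-\eta_{\max})/(1+C_2)$. Since $f(x_k)\le\T_k$, the proof is complete.
\end{proof}

\section{False Convergence in Fractional Programming}\label{S:5}

Write $x=(u,v,w)\in\R^3$, let $e_1,e_2,e_3$ be the coordinate vectors, and set
\[
\psi(x)=1+u,\qquad U=\{x\in\R^3:\psi(x)>0\}.
\]

\begin{theorem}\label{th:main}
Let $m\ge2$ and $0<c_1<1$. There exist a strictly convex function $p\in C^\infty(U)$ and a sequence $\{x_k\}\subset U$ such that $f=p/\psi$ has the following properties.
\begin{itemize}
\item[\rm(a)] $f$ is strictly pseudo-convex and all its level sets $\{f\le c\}$ are compact. In particular, {\rm(A1)} and {\rm(A2)} hold.
\item[\rm(b)] $\{x_k\}$ is a run of Algorithm~\ref{A} with memory $m$, for every $c_2\in(c_1,1)$ and every admissible $\{\eta_k\}$. Each $x_{k+1}$ is the unique minimizer of $f$ on the search line in $U$.
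\item[\rm(c)] $\sum_k\|x_{k+1}-x_k\|<\infty$, and the limit $\bar x$ satisfies $\|\nabla f(\bar x)\|\ge1/2$. In particular, $\lim_kf(x_k)>f^*$.
\item[\rm(d)] $\nabla^2p(x)$ is positive definite at every $x\ne\bar x$.
\end{itemize}
\end{theorem}

As in \cite{P84,D02,M04}, we first prescribe points $x_k$ and vectors $g_k$, and then find a function with these gradients. Until then, $s_k,y_k,\delta_k,h_k$ and $\D_k$ are defined from the prescribed data by \eqref{notation} and Algorithm~\ref{A}.

The iterates will follow a shrinking staircase. On even steps the denominator is constant, the gradient changes very little, and $h_k$ is very large. On odd steps the denominator changes the length of the gradient, and $h_k$ is very small. This alternation allows the directions to remain almost orthogonal to the gradient.

\subsection{A scalar test for the search direction}

Suppose that $x_k,g_k\in\R^3$ and nonzero vectors $n_k\in\R^3$ satisfy
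\begin{equation}\label{orth}
\delta_k>0,\qquad g_{k+1}^\top s_k=y_k^\top s_{k+1}=n_k^\top s_k=n_k^\top s_{k+1}=0,\qquad\forall k\ge0 .
\end{equation}
Then $y_k^\top s_k=\delta_k$, so $n_k$ and $y_k$ form a basis of $s_{k+1}^\perp$. For $k\ge1$ we may write
\[
n_k=a_kn_{k-1}+b_ky_{k-1},\qquad g_{k+1}=a_k'n_{k-1}+b_k'y_{k-1}.
\]
Let $k_0=\max\{0,k-m+1\}$; note that $k_0\le k-1$ because $m\ge2$. Define $R_k=r_{k-1}$ by the recursion
\begin{equation}\label{R}
r_{k_0}=h_k\|n_{k_0}\|^2,\qquad r_i=a_i^2r_{i-1}+b_i^2\delta_{i-1}\quad(k_0<i\le k-1).
\end{equation}

\begin{proposition}\label{pr:test}
Assume \eqref{orth}. If $k\ge1$ and
\begin{equation}\label{test}
a_ka_k'R_k+b_kb_k'\delta_{k-1}=0,
\end{equation}
then $s_{k+1}$ is a positive multiple of $-\D_{k+1}g_{k+1}$.
\end{proposition}

\begin{proof}
Let $H_{k_0}=h_kI$, and let $H_{i+1}$ be the update of $H_i$ by $(s_i,y_i)$, so that $H_{k+1}=\D_{k+1}$. By \eqref{bfgs},
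\[
(an_i+by_i)^\top H_{i+1}(a'n_i+b'y_i)=aa'\,n_i^\top H_in_i+bb'\delta_i .
\]
By induction, $n_i^\top H_in_i=r_i$ for $k_0\le i\le k-1$. Both $n_k$ and $g_{k+1}$ are orthogonal to $s_k$, so
\[
n_k^\top H_{k+1}g_{k+1}=n_k^\top H_kg_{k+1}=a_ka_k'R_k+b_kb_k'\delta_{k-1}=0 .
\]
Also, $y_k^\top H_{k+1}g_{k+1}=s_k^\top g_{k+1}=0$. Hence $-\D_{k+1}g_{k+1}$ is parallel to $s_{k+1}$. Both vectors have negative inner product with $g_{k+1}$.
\end{proof}

\subsection{The sequence of iterates}

We use two small parameters $0<\omega\le\eps$. The first, $\eps$, depends only on $c_1$; then $\omega$ is chosen depending on $\eps$ and $m$. Unless stated otherwise, the constants in $O(\cdot)$ are absolute. Set $t_j=\eps^{j+4}$ for $j\ge0$. Starting from $\psi_1=1$, $\sigma_1=\omega$ and $\tau_0=5\omega$, define for $j\ge1$
\[
\psi_{j+1}=(1+t_j)\psi_j,\quad\sigma_{j+1}=t_j(1+t_j)\sigma_j,\quad
\pi_j=t_j^6\sigma_j,\quad\tau_j=t_j^4\sigma_{j+1},\quad\rho_j=\frac{\pi_j}{\tau_{j-1}} .
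\]
Then $\psi_j=1+O(\eps)$, $\rho_1=t_1^6/5$ and $\rho_{j+1}=\eps^6t_j^2$. The ratio $\sigma_j/\omega$ does not depend on $\omega$ and tends to zero faster than every power of $t_j$.

\medskip\noindent\emph{The first two steps.} Put
\begin{gather*}
g_0=\omega(-1,-2,0),\qquad g_1=\omega(2,-1,0),\qquad\text{so that}\quad y_0=\omega(3,1,0),\\
g_2=e_3-\eps y_0,\qquad n_0=e_3,\qquad n_1=e_3+(1-\eps)y_0 .
\end{gather*}
Then $g_2=n_1-y_0$ and $y_1=n_1-\tau_0e_1$. Fix $x_2=0$ and
\[
s_0=l_0(1,2,0),\qquad s_1=\eps^2(-1,3,0),\qquad l_0=\frac{\eps}{(1-\eps)\|y_1\|^2}.
\]
Thus $\delta_0=5\omega l_0$, $\delta_1=5\omega\eps^2$ and
\begin{equation}\label{first}
h_1=\eps(1-\eps)\delta_0=(1+O(\eps))\delta_1 .
\end{equation}

\noindent\emph{The later steps.} For $j\ge1$, let $a_{2j}\in[\rho_j/2,\rho_j]$ and $l_j>0$ be numbers to be chosen below. Define successively
\begin{equation}\label{def}
\begin{aligned}
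n_{2j}&=n_{2j-1}-(1-a_{2j})\tau_{j-1}e_1,&\qquad\psi_jg_{2j+1}&=n_{2j}-\pi_je_1,\qquad q_j=\psi_jy_{2j},\\
n_{2j+1}&=n_{2j}+t_jq_j,&\psi_{j+1}g_{2j+2}&=n_{2j}-t_j^2q_j .
\end{aligned}
\end{equation}
Subtraction gives
\[
q_1=y_0-(1-a_2+\rho_1)\tau_0e_1,\qquad
q_{j+1}=t_j(1+t_j)q_j-(1-a_{2j+2}+\rho_{j+1})\tau_je_1 .
\]
Hence
\begin{equation}\label{phi}
q_j=\sigma_j(-\varphi_j,1,0),\qquad2\le\varphi_1\le2+t_1^6,\qquad
\varphi_{j+1}=\varphi_j+(1-a_{2j+2}+\rho_{j+1})t_j^4 .
\end{equation}
Set $N_j=n_{2j+1}-\tau_je_1$ for $j\ge0$. Since $t_j\tau_j=(1+t_j)\pi_j$ for $j\ge1$, we have
\begin{equation}\label{yodd}
y_1=N_0,\qquad y_{2j+1}=-\frac{t_j}{\psi_{j+1}}N_j\quad(j\ge1).
\end{equation}
All $n_k$ and $N_j$ have third coordinate $1$, and their other coordinates are $O(\omega)$. In particular, their squared norms lie in $[1,2]$. Define
\[
s_{2j}=l_j\,(0,1,*),\qquad s_{2j+1}=t_j\psi_j\,(1,\varphi_j,*),
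\]
where the third coordinates are determined by $n_{2j-1}^\top s_{2j}=0$ and $n_{2j}^\top s_{2j+1}=0$.

The step $s_{2j}$ is orthogonal to $n_{2j-1}$ and $e_1$, and hence to $y_{2j-1}$, $n_{2j}$ and $g_{2j+1}$. The step $s_{2j+1}$ is orthogonal to $n_{2j}$ and $q_j$, and hence to $y_{2j}$, $n_{2j+1}$ and $g_{2j+2}$. Moreover,
\begin{equation}\label{delta}
\psi(x_{2j})=\psi(x_{2j+1})=\psi_j,\qquad\delta_{2j}=\sigma_jl_j/\psi_j,\qquad\delta_{2j+1}=t_j^7\sigma_j\qquad(j\ge1).
\end{equation}
The relations for $s_0$ and $s_1$ are immediate, so \eqref{orth} holds for every choice of the $a_{2j}$ and $l_j$.

\begin{proposition}\label{pr:seq}
If $\eps$ is small and $\omega$ is small in terms of $\eps$ and $m$, then the $a_{2j}$ and $l_j$ can be chosen so that every $s_k$ is a positive multiple of $-\D_kg_k$, and
\begin{equation}\label{len}
l_j\ge t_j^2/2\quad(j\ge1),\qquad l_j\le4\eps^j\quad(j\ge2).
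\end{equation}
\end{proposition}

\begin{proof}
The assertion on directions is clear for $k=0$. For $k=1$, the vector $\D_1g_1$ is orthogonal to $e_3$ and $y_0$, so it is parallel to $s_1$; the sign is right because $\delta_1>0$. It remains to satisfy \eqref{test} for all $k\ge1$. For $k=1$, we have $R_1=h_1$, $(a_1,b_1)=(1,1-\eps)$ and $(a_1',b_1')=(1,-\eps)$, so \eqref{test} follows from \eqref{first}.

Put $\Omega_0=\delta_1$, and $\Omega_j=\delta_{2j+1}\psi_{j+1}^2/t_j^2=\psi_{j+1}^2t_j^5\sigma_j$ for $j\ge1$. By \eqref{yodd}, $h_{2j+1}=\Omega_j/\|N_j\|^2$. Also,
\begin{equation}\label{Om}
\frac{\Omega_1}{\Omega_0}=\frac{1+O(\eps)}5\,\eps^8t_1^3,\qquad
\frac{\Omega_j}{\Omega_{j-1}}=(1+O(\eps))\,\eps^4t_j\quad(j\ge2).
\end{equation}
From \eqref{def},
\[
n_{2j}=a_{2j}n_{2j-1}+(1-a_{2j})N_{j-1},\qquad
\psi_jg_{2j+1}=(a_{2j}-\rho_j)n_{2j-1}+(1-a_{2j}+\rho_j)N_{j-1}.
\]
Thus $a_{2j}$ is the coefficient of the same name in \eqref{test}. The equations \eqref{test} for $k=2j$ and $k=2j+1$ become
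\begin{align}
a_{2j}(\rho_j-a_{2j})R_{2j}&=(1-a_{2j})(1-a_{2j}+\rho_j)\,\Omega_{j-1},\label{even}\\
R_{2j+1}&=t_j^3\psi_j\sigma_jl_j .\label{odd}
\end{align}
The other quantities in \eqref{R} are
\begin{equation}\label{coef}
a_{2j+1}=1,\qquad b_{2j}^2\delta_{2j-1}=(1-a_{2j})^2\Omega_{j-1},\qquad
b_{2j+1}^2\delta_{2j}=t_j^2\psi_j\sigma_jl_j .
\end{equation}
Let $W_0=0$ and $W_i=a_i^2W_{i-1}+b_i^2\delta_{i-1}$. Since $0<a_i\le1$, the recursion \eqref{R} yields
\[
R_k\le2h_k+W_{k-1}.
\]

We choose $(a_{2j},l_j)$ by induction on $j$, maintaining
\begin{equation}\label{ind}
\rho_j^2W_{2j-1}\le\Omega_{j-1}.
\end{equation}
This holds for $j=1$, because $W_1=(1-\eps)^2\delta_0\le\Omega_0/\eps$. Suppose that the earlier choices have been made and that \eqref{ind} holds.

\smallskip\noindent\textsc{Step 1:} \emph{Solving \eqref{odd}.}
The number $R_{2j+1}$ does not involve $l_j$ and is continuous in $a_{2j}\in[\rho_j/2,\rho_j]$. By \eqref{coef} and \eqref{ind}, $W_{2j}\le2\Omega_{j-1}$. If $m=2$, then $R_{2j+1}\ge h_{2j+1}$. If $m\ge3$, then $R_{2j+1}\ge(1-a_{2j})^2\Omega_{j-1}$. In both cases, \eqref{Om} gives
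\[
\Omega_j/2\le R_{2j+1}\le2\Omega_j+2\Omega_{j-1}\le3\Omega_{j-1}.
\]
Hence \eqref{odd} defines $l_j$ as a positive continuous function of $a_{2j}$. The lower bound gives $l_j\ge t_j^2/2$. For $j\ge2$, the upper bound gives $l_j\le3\psi_jt_{j-1}^4/t_j^3\le4\eps^j$.

\smallskip\noindent\textsc{Step 2:} \emph{Solving \eqref{even}.}
With this $l_j$, both sides of \eqref{even} are continuous in $a_{2j}$. At $a_{2j}=\rho_j$, the left side is zero and the right side is positive. At $a_{2j}=\rho_j/2$, the right side is less than $1$. To bound the left side there, note that
\[
h_{2j}=\frac{\psi_jl_j}{\sigma_j(1+\varphi_j^2)}\ge\frac{t_j^2}{12\sigma_j},
\qquad a_i\ge\frac{t_j^6}{10}\quad(1\le i\le2j).
\]
Keeping only the contribution of $h_{2j}$ in \eqref{R}, we see that the left side is at least
\[
\Big(\frac{t_j^6}{10}\Big)^{2m}\frac{t_j^2}{12\sigma_j}.
\]
Since $\sigma_j/\omega$ decays faster than every power of $t_j$, one sufficiently small $\omega$ makes this larger than $1$ for all $j$. The intermediate value theorem now gives a solution of \eqref{even}.

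\smallskip\noindent\textsc{Step 3:} \emph{Continuing the induction.}
By \eqref{odd} and \eqref{coef}, $W_{2j+1}=W_{2j}+R_{2j+1}/t_j\le4\Omega_{j-1}/t_j$. Therefore, by \eqref{Om},
\[
\rho_{j+1}^2W_{2j+1}\le4\eps^{12}t_j^3\,\Omega_{j-1}\le\Omega_j ,
\]
which is \eqref{ind} for $j+1$.
\end{proof}

From now on, these choices are fixed. By \eqref{len},
\begin{equation}\label{tail}
\sum_{k\ge2j-1}\|s_k\|=O(\eps^j)\qquad(j\ge2).
\end{equation}
Thus $\{x_k\}$ has finite length and converges to a point $\bar x\in U$, and $\psi(x_k)=1+O(\eps)$ for all $k$. By \eqref{def}, $\{g_k\}$ converges to a vector whose third coordinate is $\lim_j1/\psi_j\ge1/2$.

\subsection{The objective function}

Define the affine functions
\[
A_i(x)=\psi(x_i)\,g_i^\top(x-x_i),\qquad A_\infty=\lim_{i\to\infty}A_i .
\]
The ratio $A_i/\psi$ has gradient $g_i$ at $x_i$. We shall join these ratios by convex transitions. Define affine functions $M_k$ and index sets $I_k$ by
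\[
\begin{array}{lll}
M_0=A_0-A_2,&I_0=\{0\},&\\
M_1=A_1-A_2,&I_1=\{1\},&\\
M_2=A_2-A_4,&I_2=\{0,1,2\},&\\
M_{2j+1}=A_{2j+2}-A_{2j+1},\quad&I_{2j+1}=\{0,\dots,2j\}\cup\{2j+2\}\quad&(j\ge1),\\
M_{2j}=A_{2j-1}-A_{2j+2},&I_{2j}=\{0,\dots,2j\}&(j\ge2).
\end{array}
\]
The differences telescope along the order $2,4,3,6,5,\dots$, which gives
\begin{equation}\label{tele}
A_i=A_\infty+\sum_{k:\,i\in I_k}M_k,\qquad\forall i\ge0 .
\end{equation}
Let $\vartheta=(1+c_1)/2$ and $\kappa=(1-\vartheta)/4$. Put $\vartheta_k=-\vartheta$ for odd $k\ge3$, and $\vartheta_k=\vartheta$ otherwise. The next result shows that
\[
\Phi_k=\frac{M_k}{\delta_k\psi}+\vartheta_k
\]
separates the iterates indexed by $I_k$ from all the others.

\begin{proposition}\label{pr:sep}
If $\eps$ is small in terms of $c_1$, then $\Phi_k(x_i)\ge3\kappa$ for $i\in I_k$, and $\Phi_k(x_i)\le-3\kappa$ for $i\notin I_k$.
\end{proposition}

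\begin{proof}
We begin with a monotonicity property of the staircase. Let $j\ge1$, $|\varphi-\varphi_j|\le t_{j-1}^4$ and $\ell(x)=v-\varphi u$. We claim that
\begin{equation}\label{mono}
\ell(x_i)\le\ell(x_{2j})+O(\eps)l_j\quad(i\le2j),\qquad
\ell(x_i)\ge\ell(x_{2j})+(1-O(\eps))l_j\quad(i>2j).
\end{equation}
For $r\ge1$, we have $\ell(s_{2r})=l_r$ and $\ell(s_{2r+1})=t_r\psi_r(\varphi_r-\varphi)$. By \eqref{len}, $t_r^5=O(\eps)l_{r+1}$ for all $r\ge0$. Hence \eqref{phi} gives
\[
|\ell(s_{2r+1})|=O(t_r^5)=O(\eps)l_{r+1}\quad(1\le r<j),\qquad
\sum_{r\ge j}|\ell(s_{2r+1})|=O(t_{j-1}^5)=O(\eps)l_j .
\]
Finally, $\ell(s_1)=\eps^2(3+\varphi)\ge4\eps^2$, whereas $|\ell(s_0)|=l_0|2-\varphi|=O(\eps^{17})$. Thus, up to $x_{2j}$, any decrease of $\ell$ on a step is at most $O(\eps)$ times the increase on the following step. After $x_{2j+1}$, the total decrease is $O(\eps)l_j$. This proves \eqref{mono}.

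\smallskip\noindent\textsc{Case 1:} $k=2j+1$ with $j\ge1$. By \eqref{def} and \eqref{phi},
\begin{equation}\label{gradM}
\nabla M_{2j+1}=\pi_je_1-t_j^2q_j=t_j^2\sigma_j\,(\varphi_j+t_j^4,\,-1,\,0).
\end{equation}
Moreover, $M_k(x_{2j+1})=0$ and $M_k(x_{2j+2})=\psi_j\delta_k$. The number $\varphi=\varphi_j+t_j^4$ is admissible in \eqref{mono} for both $j$ and $j+1$. Using \eqref{len} and $\delta_k=t_j^7\sigma_j$, we get
\[
M_k(x_i)\ge\tfrac12t_j^2\sigma_jl_j\ge\delta_k\quad(i\le2j),\qquad
M_k(x_i)\le\psi_j\delta_k-\tfrac12t_j^2\sigma_jl_{j+1}\le0\quad(i\ge2j+3).
\]
Hence $\Phi_k(x_i)\ge1-\vartheta-O(\eps)$ for $i\in I_k$, and $\Phi_k(x_i)\le-\vartheta$ otherwise.

In the remaining cases $\vartheta_k=\vartheta$, and it suffices to show that
\begin{equation}\label{goal}
M_k(x_i)\ge-O(\eps)\delta_k\quad(i\in I_k),\qquad
M_k(x_i)\le-(1-O(\eps))\delta_k\quad(i\notin I_k).
\end{equation}

\noindent\textsc{Case 2:} $k=2j$ with $j\ge1$. We have
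\[
\nabla M_{2j}=-q_j-\nabla M_{2j+1}-\nabla M_{2j-1},\qquad
M_{2j}(x_{2j})=-t_j^2\sigma_jl_j-\psi_{j-1}\delta_{2j-1},
\]
where the last term of each formula is omitted if $j=1$. For $j\ge2$, note that $t_{j-1}^2\sigma_{j-1}=O(\eps)\sigma_j$ and $\delta_{2j-1}\le t_{j-1}^6\sigma_j=O(\eps)\delta_{2j}$. Hence $M_{2j}(x_{2j})=O(\eps)\delta_{2j}$. By \eqref{phi} and \eqref{gradM},
\[
\nabla M_{2j}=(1+O(\eps))\,\sigma_j\,(\varphi,-1,0)\quad\text{with}\quad|\varphi-\varphi_j|\le t_{j-1}^4 .
\]
Now \eqref{goal} follows from \eqref{mono} and \eqref{delta}.

\smallskip\noindent\textsc{Case 3:} $k=1$. Since $\psi(x_1)=1+\eps^2$,
\[
M_1(x)=-y_1^\top(x-x_1)+\eps^2g_1^\top(x-x_1).
\]
Thus $M_1(x_1)=0$ and $M_1(x_2)\le-\delta_1$. By \eqref{first}, $M_1(x_0)=-\eps\delta_0=-(1+O(\eps))\delta_1$. For $r\ge2$ we have $g_1^\top s_r\le0$, because all $\varphi_j\ge2$. Furthermore, $y_1^\top s_2=0$, and \eqref{def} gives $\|n_r-y_1\|=O(\omega t_1)$ for $r\ge2$. Since $n_r^\top s_r=0$, it follows from \eqref{tail} that
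\[
\sum_{r\ge3}|y_1^\top s_r|=O(\omega t_1\eps^2)=O(\eps)\delta_1 .
\]
This proves \eqref{goal}.

\smallskip\noindent\textsc{Case 4:} $k=0$. Write $M_0=(A_0-A_1)+M_1$. Then $M_0(x_0)=-\eps\delta_0$, and $M_1\le0$ at all iterates by \textsc{Case 3}. The function $A_0-A_1$ equals $-\psi(x_0)\delta_0$ at $x_1$, and its gradient is $-\omega(3+O(\eps),1+O(\eps),0)$. It changes by $O(\omega\eps^3)=O(\eps)\delta_0$ along $s_1$ and decreases along every later step. This proves \eqref{goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Choose a nondecreasing convex function $\chi\in C^\infty(\R)$ with $\chi(r)=\max\{r,0\}$ for $|r|\ge\kappa$, for instance by symmetric mollification. On $U$, define
\[
Q(x)=\int_0^{\|x-\bar x\|^2}e^{-1/r}\,dr+\chi\Big(\frac1{\psi(x)}-3\Big).
\]
This function is $C^\infty$ and strictly convex, and its Hessian is positive definite except at $\bar x$. It grows at least quadratically at infinity and tends to $+\infty$ as $\psi\downarrow0$. Its second term vanishes near the iterates.

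In the next two paragraphs, constants may depend on $\eps$, $\omega$ and $\chi$. Let $Q_i$ be the affine tangent function of $Q$ at $x_i$. By \eqref{tail}, for $j\ge2$ and $i\ge2j-1$, the coefficients of $Q_i$ are $O(\exp(-c\,\eps^{-2j}))$ for some $c>0$. On the other hand, $\delta_{2j},\delta_{2j+1}\ge\exp(-Cj^2)$ for some $C$. For $\zeta>0$, define $M_k^\zeta$ and $\Phi_k^\zeta$ as before, with every $A_i$ replaced by $A_i-\zeta Q_i$. These estimates show that $\Phi_k^\zeta(x_i)-\Phi_k(x_i)=O(\zeta)$ uniformly in $i$ and $k$. By Proposition~\ref{pr:sep}, we can fix $\zeta>0$ such that
\begin{equation}\label{sep2}
\Phi_k^\zeta(x_i)\ge2\kappa\quad(i\in I_k),\qquad\Phi_k^\zeta(x_i)\le-2\kappa\quad(i\notin I_k).
\end{equation}

Now define
\begin{equation}\label{p}
p=A_\infty+\zeta Q+\sum_{k\ge0}\delta_k\,\psi\,\chi(\Phi_k^\zeta),\qquad f=\frac p\psi .
\end{equation}
For $j\ge1$ and $k\in\{2j,2j+1\}$, the function $\psi\Phi_k^\zeta$ is affine. Its coefficients are $O(t_j^{-5})$, by \textsc{Cases 1} and \textsc{2} above and \eqref{len}. Also, $\delta_k=O(\sigma_j)$. On any compact subset of $U$, the derivatives of order $r$ of the $k$th term of the series are therefore $O(\sigma_jt_j^{-5(r+1)})$, with a constant depending on $r$ and on the set. These bounds are summable, so $p\in C^\infty(U)$.

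Each term of the series is nonnegative. It is also convex, being the perspective of $\chi$ composed with an affine map. Hence $p$ is strictly convex, and (d) holds. Since $p\ge A_\infty+\zeta Q$, every set $\{p\le c\psi\}$ is bounded and stays away from the boundary of $U$. With Proposition~\ref{pr:ratio}, this proves (a).

By \eqref{sep2}, near $x_i$ the $k$th term of the series equals $M_k^\zeta+\vartheta_k\delta_k\psi$ if $i\in I_k$, and vanishes otherwise. We differentiate termwise and telescope as in \eqref{tele}, using $Q_i\to0$. This shows that $p$ has the same value and gradient at $x_i$ as
\[
A_i+\zeta(Q-Q_i)+F_i\psi,\qquad\text{where}\quad F_i=\sum_{k:\,i\in I_k}\vartheta_k\delta_k .
\]
Consequently, $f(x_i)=F_i$ and $\nabla f(x_i)=g_i$. Statement (c) follows from \eqref{tail} and the limit of $\{g_k\}$ found there.

It remains to prove (b). The search directions are correct by Proposition~\ref{pr:seq}. Since $g_{k+1}^\top s_k=0$, the curvature condition holds for every $c_2$, and strict pseudo-convexity makes $x_{k+1}$ the unique minimizer on the search line. Finally, the definition of the sets $I_k$ gives
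\begin{gather*}
F_0-F_1=\vartheta(\delta_0-\delta_1),\qquad F_2-F_3=\vartheta(\delta_2-\delta_3),\qquad
F_{2j+1}-F_{2j+2}=\vartheta\delta_{2j+1}\quad(j\ge0),\\
F_{2j}-F_{2j+1}=\vartheta(\delta_{2j}-\delta_{2j-1}-\delta_{2j+1})\quad(j\ge2).
\end{gather*}
By \eqref{first}, \eqref{delta} and \eqref{len}, each subtracted term is $O(\eps)$ times the leading one, with an absolute constant. Since $\vartheta>c_1$ and $\eps$ is small in terms of $c_1$,
\[
f(x_{k+1})\le f(x_k)-c_1\delta_k\le\T_k-c_1\delta_k,\qquad\forall k\ge0 .
\]
This completes the proof.
\end{proof}

\begin{corollary}\label{cor}
Fix $n\ge3$, constants $0<c_1<c_2<1$ and admissible weights $\{\eta_k\}$. Every infinite run of Algorithm~\ref{A} satisfies $f(x_k)\to f^*$, on every pseudo-convex problem \eqref{P} satisfying {\rm(A1)} and {\rm(A2)}, if and only if $m=1$.
\end{corollary}

\begin{proof}
Combine Theorems~\ref{th:one} and~\ref{th:main}. If $n>3$, add the squares of the remaining coordinates to $p$. The steps and gradients then stay in $\R^3\times\{0\}$, and the run is unchanged.
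\end{proof}

\begin{remark}
Three is the smallest dimension for Theorem~\ref{th:main}. After an exact line search, $y_k^\top\D_{k+1}g_{k+1}=s_k^\top g_{k+1}=0$. In the plane, this determines the next search ray independently of $m$. A planar run with exact line searches is therefore also a run with $m=1$, and Theorem~\ref{th:one} applies.
\end{remark}

\section{Conclusion}

Under (A1) and (A2), we have determined when L-BFGS with the standard scaling and a strong Wolfe line search is globally convergent on pseudo-convex problems in three or more variables. One stored pair suffices, whereas any larger finite number can lead to a non-stationary limit, even with exact line searches on a $C^\infty$ ratio of a strictly convex and an affine function. Uniform bounds on the scaling matrices, as assumed in \cite{ABSY26}, hold automatically for this method under strong quasiconvexity. Under strict pseudo-convexity they can fail, and convergence can fail with them. The objective in Theorem~\ref{th:main} depends on $m$ and $c_1$ and is built from non-analytic pieces. We leave open whether the same failure occurs for real-analytic pseudo-convex functions, with unit step sizes, or from an open set of starting points.

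\begin{thebibliography}{99}\small

\bibitem{ABSY26} Q.~H. Ansari, F. Babu, D.~R. Sahu and J.-C. Yao, A scaled gradient modified non-monotone line search method for constrained optimization problems, arXiv:2604.28110, 2026.

\bibitem{BP15} S. Bonettini and M. Prato, New convergence results for the scaled gradient projection method, \emph{Inverse Problems} 31 (2015), 095008.

\bibitem{BZZ09} S. Bonettini, R. Zanella and L. Zanni, A scaled gradient projection method for constrained image deblurring, \emph{Inverse Problems} 25 (2009), 015002.

\bibitem{D02} Y.-H. Dai, Convergence properties of the BFGS algorithm, \emph{SIAM J. Optim.} 13 (2002), 693--701.

\bibitem{D13} Y.-H. Dai, A perfect example for the BFGS method, \emph{Math. Program.} 138 (2013), 501--530.

\bibitem{Diao26} R. Diao, Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants, arXiv:2609.09686, 2026.

\bibitem{Dix72} L.~C.~W. Dixon, Quasi-Newton algorithms generate identical points, \emph{Math. Program.} 2 (1972), 383--387.

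\bibitem{GLL86} L. Grippo, F. Lampariello and S. Lucidi, A nonmonotone line search technique for Newton's method, \emph{SIAM J. Numer. Anal.} 23 (1986), 707--716.

\bibitem{GM08} N.-Z. Gu and J.-T. Mo, Incorporating nonmonotone strategies into the trust region method for unconstrained optimization, \emph{Comput. Math. Appl.} 55 (2008), 2158--2172.

\bibitem{LN89} D.~C. Liu and J. Nocedal, On the limited memory BFGS method for large scale optimization, \emph{Math. Program.} 45 (1989), 503--528.

\bibitem{M04} W.~F. Mascarenhas, The BFGS method with exact line searches fails for non-convex objective functions, \emph{Math. Program.} 99 (2004), 49--61.

\bibitem{M14} W.~F. Mascarenhas, The divergence of the BFGS and Gauss Newton methods, \emph{Math. Program.} 147 (2014), 253--276.

\bibitem{N80} J. Nocedal, Updating quasi-Newton matrices with limited storage, \emph{Math. Comp.} 35 (1980), 773--782.

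\bibitem{P76} M.~J.~D. Powell, Some global convergence properties of a variable metric algorithm for minimization without exact line searches, in \emph{Nonlinear Programming}, SIAM--AMS Proc. 9, 1976, 53--72.

\bibitem{P84} M.~J.~D. Powell, Nonconvex minimization calculations and the conjugate gradient method, in \emph{Numerical Analysis}, Lecture Notes in Math. 1066, Springer, 1984, 122--141.

\bibitem{PY90} D. Pu and W. Yu, On the convergence property of the DFP algorithm, \emph{Ann. Oper. Res.} 24 (1990), 175--184.

\bibitem{S78} D.~F. Shanno, On the convergence of a new conjugate gradient algorithm, \emph{SIAM J. Numer. Anal.} 15 (1978), 1247--1257.

\bibitem{ZH04} H. Zhang and W.~W. Hager, A nonmonotone line search technique and its application to unconstrained optimization, \emph{SIAM J. Optim.} 14 (2004), 1043--1056.

\end{thebibliography}

\end{document}
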